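\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The glow of complex Hadamard matrices]{The glow of complex Hadamard matrices: sharp universality and large deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The glow of a complex Hadamard matrix $H\in M_N(\mathbb T)$ is the law of $\Omega=\sum_{ij}a_ib_jH_{ij}$, for independent uniform phases $a_i,b_j$. For Fourier matrices, Banica computed each moment of $|\Omega/N|^2$ up to $O(N^{-4})$. We prove that his formula holds for all complex Hadamard matrices, and we compute the next two terms, which depend on $H$ through a single invariant. Universality also holds in total variation, at the optimal rate $N^{-4}$. For a small absolute constant $c$ we determine, up to a factor $1+o(1)$, the moments of order $p\leq cN$ and the density on $|\Omega|^2\leq cN^3$. Finally, we prove the conjecture that the Walsh moments are polynomial in $N$, and we locate the first moment at which the glow of a Fourier matrix detects the torsion of the group.
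\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

A matrix $H\in M_N(\mathbb T)$ is called complex Hadamard when $H/\sqrt N$ is unitary. Examples include the Fourier matrices $F_G$, which are the character tables of the finite abelian groups. Among these are the cyclic Fourier matrix $F_N$ and the Walsh matrix $W_N$, coming from $\mathbb Z_N$ and $\mathbb Z_2^n$. The glow of $H$ is the law of
$$\Omega=\sum_{ij}a_ib_jH_{ij}$$
with $(a,b)$ uniform on $\mathbb T^N\times\mathbb T^N$. This invariant comes from Banica's work on the Gale-Berlekamp game \cite{ba1}, and is surveyed in \cite{ba3}. We write $\mu_H$ for the law of $\Omega/N$, and we set:
$$m_p(H)=\frac1{p!}\int_{\mathbb T^N\times\mathbb T^N}\left(\frac{|\Omega|}N\right)^{2p}$$

It is known from \cite{ba1}, \cite{ba2} that $m_p(H)=1-\binom p2N^{-1}+O(N^{-2})$ for any $H$, and it was conjectured in \cite{ba1} that the next term depends on $H$. The main theorem of \cite{ba2} states that for the Fourier matrices, with $p$ fixed,
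$$m_p(F_G)=1-K_1N^{-1}+K_2N^{-2}-K_3N^{-3}+O(N^{-4})$$
where $K_1,K_2,K_3$ are explicit polynomials in $p$. That paper also conjectures that the moments of the Walsh glow are polynomial in $N$.

We remove here the Fourier assumption, find where universality stops, and pass from fixed moments to the measure itself. The dependence on $H$ is governed by the matrix $B=(H_{ij}^2/N)_{ij}$, through:
$$\delta(H)=\Tr\big((BB^*)^2\big),\qquad\Delta_H(r)=\frac{e^{-r^2/2}}{\det(1-r^2BB^*/4)}$$
Since $\Tr(BB^*)=1$, we have $1/N\leq\delta(H)\leq1$. For instance $\delta(W_N)=1$, while $\delta(F_N)=\gcd(2,N)/N$.

\bigskip

\noindent{\bf Theorem A.} {\em For $p$ fixed and any complex Hadamard matrix $H\in M_N(\mathbb T)$,
$$m_p(H)=1-\frac{K_1}N+\frac{K_2}{N^2}-\frac{K_3}{N^3}+\frac{K_4+\frac34\binom p4\delta(H)}{N^4}-\frac{K_5+K_5'\delta(H)}{N^5}+O_p(N^{-6})$$
where $K_1,\ldots,K_5,K_5'$ are explicit polynomials in $p$.}

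\bigskip

In particular the above conjecture from \cite{ba1} is false, and the first non-universal term is the one in $N^{-4}$. Our main result extends this to moments of order proportional to $N$, and to values of $\Omega$ proportional to the upper bound $N^{3/2}$.

\bigskip

\noindent{\bf Theorem B.} {\em There is an absolute constant $c_0>0$ such that the following hold as $N\to\infty$, uniformly over complex Hadamard matrices $H,H'\in M_N(\mathbb T)$, over $1\leq p\leq c_0N$, and over $|z|^2\leq c_0N$.
\begin{enumerate}
\item The moments, and the density $f_H$ of $\mu_H$, are given by:
\begin{align*}
m_p(H)&=\frac{N^p}{N(N+1)\cdots(N+p-1)}\left(\Delta_H\Big(\frac p{N+p}\Big)+o(1)\right)\\
f_H(z)&=\frac1\pi\Big(1-\frac{|z|^2}N\Big)^{N-2}\left(\Delta_H\Big(\frac{|z|^2}N\Big)+o(1)\right)
\end{align*}
\item The ratios $m_p(H)/m_p(H')$ and $f_H(z)/f_{H'}(z)$ are
$$1+O\big(|\delta(H)-\delta(H')|\tau^4+\tau^6\big)$$
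with $\tau=p/N$ and $\tau=(1+|z|^2)/N$ respectively.
\item In total variation $\|\mu_H-\mu_{H'}\|=O(N^{-4})$, and this rate is optimal.
\end{enumerate}}

\bigskip

For the Fourier matrices we have in addition some exact results.

\bigskip

\noindent{\bf Theorem C.} {\em For each $p$, the moment $\int|\Omega|^{2p}$ of $W_N$ is a polynomial in $N=2^n$. Also, there are polynomials $\mathcal P_p$ such that, for any abelian group $G$ of order $N\geq2$, the least $p$ for which $F_G$ has $\int|\Omega|^{2p}\neq\mathcal P_p(N)$ lies between $3\log_3\ell$ and $(3+o(1))\log_3\ell$. Here $\ell$ is the least prime factor of $N$, and $o(1)$ refers to $\ell\to\infty$.}

\bigskip

The main factors in Theorem B (1) are the normalized moments and, asymptotically, the density of $\sqrt N$ times an entry of a Haar unitary. That deterministic orthogonal couplings should imitate Haar-distributed ones is an idea of Marinari, Parisi and Ritort \cite{mpr}. For real spins at high temperature, the limiting free energy was computed by Bhattacharya and Sen \cite{bse} in the Haar case, and by Fan, Misiakiewicz, Wang and Wen \cite{fmw} for a class of deterministic matrices including the Walsh ones. Such results determine a Laplace transform up to a factor $e^{o(N)}$, which cannot detect $\Delta_H$. Yi \cite{yi} has asymptotics up to $1+O(1/N)$ for Ising couplings of size $O(1/N)$, whereas ours have size $N^{-1/2}$.

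The proof writes the moment generating series as an explicit exponential, times the expected inverse of a random determinant. This uses MacMahon's master theorem, and is similar in spirit to the expansions around a Gaussian in \cite{opw}, \cite{yi}. The main step is to bound that expectation on a complex disk independent of $N$. Random matrices of the type involved were studied, at the level of moments of fixed order, in \cite{afa}, \cite{vaz}.

Section 1 contains the moment formula, and section 2 the determinant estimate. Theorems A and B are proved in section 3, and Theorem C in section 4. Section 5 lists what remains open.

Throughout, $c,C>0$ are absolute constants which may change from line to line. Implied constants are absolute, unless a subscript indicates otherwise.

\section{The moment formula}

We fix a complex Hadamard matrix $H\in M_N(\mathbb T)$, and we set:
$$U=\frac H{\sqrt N},\qquad V=\begin{pmatrix}0&U\\U^*&0\end{pmatrix},\qquad Z(y)=\sum_{p\geq0}m_p(H)\frac{(Ny)^p}{p!}$$
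Thus $V=V^*=V^{-1}$, and $Z$ is entire. Let $\xi=3e^{i\theta}$, where $\theta\in[-\pi,\pi]$ is random, with density:
$$\frac1{2\pi}\left(1+2\sum_{k\geq1}\frac{\cos k\theta}{3^kk!}\right)\geq\frac1{10\pi}$$
We have $\E\xi^k=1/k!$ for all $k\geq0$. The variable $g=\xi-1$ is therefore centered, and $|g|\leq4$.

\begin{definition}
Let $g_v=\xi_v-1$, with $1\leq v\leq2N$, be independent copies of $g$. Let $D={\rm diag}(g_1,\ldots,g_{2N})$, with diagonal blocks $D_1,D_2\in M_N(\mathbb C)$. For $r=\rho^2$ with $|r|<1/16$ we set:
$$R(r)=\E\det(1-\rho DV)^{-1}=\E\det(1-rD_1UD_2U^*)^{-1}$$
\end{definition}

Near $0$ we use three coordinates $y,w,r$, and a function $\phi$, related by:
$$y=w(1+w)=\frac r{(1-r)^2},\qquad w=\frac r{1-r},\qquad\phi(y)=2w-\log(1+w)$$
Observe that $\phi'(y)=1-r$, and that $r=y-2y^2+5y^3-14y^4+42y^5-\ldots$

\begin{proposition}
We have $Z(y)=e^{N\phi(y)}R(r)$, for $|r|<1/16$.
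\end{proposition}

\begin{proof}
By analyticity we may assume that $r$ is small. Let $e_\alpha$, with $\alpha\in\mathbb N^N$ and $|\alpha|=p$, be the standard orthonormal basis of the symmetric tensors, so that $b^{\otimes p}=\sum_\beta\sqrt{p!/\beta!}\,b^\beta e_\beta$. Let $u_{\alpha\beta}$ be the entries of $U^{\otimes p}$ in this basis. Then $(\Omega/\sqrt N)^p/p!=\sum u_{\alpha\beta}a^\alpha b^\beta/\sqrt{\alpha!\beta!}$, and Parseval's formula gives:
\begin{equation}\label{parseval}
Z(y)=\sum_{|\alpha|=|\beta|}y^{|\alpha|}\frac{|u_{\alpha\beta}|^2}{\alpha!\beta!}
\end{equation}

By the master theorem, the coefficient of $r^p$ in $\det(1-rM)^{-1}$ is the trace of $M^{\otimes p}$ on the symmetric tensors. So, for $X={\rm diag}(x,x')$ with $x,x'\in\mathbb C^N$:
\begin{equation}\label{master}
\det(1-\rho XV)^{-1}=\sum_{|\alpha|=|\beta|}r^{|\alpha|}|u_{\alpha\beta}|^2x^\alpha x'^\beta
\end{equation}

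Since $V^2=1$, we have $(1-\rho DV)(1-\rho V)=1+rD-\rho(1+D)V$. Also, $\det(1-\rho V)=(1-r)^N$. With $X={\rm diag}(\xi_v/(1+rg_v))$ we deduce:
$$\det(1-\rho DV)^{-1}=(1-r)^N\det(1-\rho XV)^{-1}\prod_v(1+rg_v)^{-1}$$

We expand this by \eqref{master} and integrate. Since $1+rg=(1-r)(1+w\xi)$, each variable contributes a factor of the form:
$$\E\frac{\xi^k}{(1+rg)^{k+1}}=\frac1{(1-r)^{k+1}}\sum_{j\geq0}\binom{k+j}j\frac{(-w)^j}{(k+j)!}=\frac{e^{-w}}{(1-r)^{k+1}k!}$$
Comparing with \eqref{parseval}, we obtain $R(r)=(1-r)^{-N}e^{-2Nw}Z(y)$, as desired.
\end{proof}

Next, we compute the Taylor coefficients of $\log R(r)=\sum_{n\geq1}\lambda_nr^n$. Define numbers $\kappa_k$ by:
$$\log\sum_{k\geq0}\frac{t^k}{k!^2}=\sum_{k\geq1}\kappa_k\frac{t^k}{k!^2}$$
The first values are $1,-1,4,-33$. The sign of $\kappa_k$ is $(-1)^{k-1}$, because $\sum_kt^k/k!^2=\prod_m(1+4t/j_m^2)$, where $j_m$ are the positive zeros of the Bessel function $J_0$. For an integer matrix $A$ of format $k\times l$, consider the average:
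$$h(A)=\frac1{N^{k+l}}\sum_{i_1\ldots i_k}\sum_{j_1\ldots j_l}\prod_{s,t}H_{i_sj_t}^{A_{st}}$$

A {\em diagram of degree $n$} is a pair $(P,Q)$ of $k\times l$ matrices of nonnegative integers, having the same row sums $\alpha_s\geq2$, the same column sums $\beta_t\geq2$, and each having total sum $n$. It is {\em connected} if the bipartite graph of nonzero entries of $P+Q$ is connected. We write $P!=\prod P_{st}!$ and $\kappa_\alpha=\prod\kappa_{\alpha_s}$.

\begin{proposition}
We have the formula
$$\lambda_n=\sum_{(P,Q)}\frac{\kappa_\alpha\kappa_\beta}{k!\,l!\,P!\,Q!}\,N^{k+l-n}\,h(P-Q)$$
with the sum being over the connected diagrams of degree $n$.
\end{proposition}

\begin{proof}
The projection onto the symmetric tensors is the average over $S_n$, and commutes with all tensor powers. By the master theorem, the coefficient of $r^n$ in $R$ is therefore:
$$\frac1{n!^2}\sum_{\sigma,\sigma'\in S_n}\sum_{i,j}\E(g_{i_1}\cdots g_{i_n})\E(g_{N+j_1}\cdots g_{N+j_n})\prod_{m=1}^nU_{i_mj_{\sigma(m)}}\overline U_{i_mj_{\sigma'(m)}}$$

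We expand the two expectations in cumulants. By independence, this gives a sum over partitions $\pi,\pi'$ of $\{1,\ldots,n\}$, with $i,j$ constant on the respective blocks. Singletons have weight $0$, and a block of size $m\geq2$ has weight $\kappa_m/m!$.

Order the $k$ blocks of $\pi$ and the $l$ blocks of $\pi'$, at the cost of a factor $1/(k!\,l!)$. There are $n!^2/(\alpha!\beta!)$ ordered choices with block sizes $\alpha,\beta$, each of weight $\kappa_\alpha\kappa_\beta/(\alpha!\beta!)$. Let $P_{st}$ count the elements of the $s$-th block of $\pi$ that $\sigma$ sends into the $t$-th block of $\pi'$, and define $Q$ from $\sigma'$ in the same way. A given $(P,Q)$ arises from $(\alpha!\beta!)^2/(P!\,Q!)$ pairs $(\sigma,\sigma')$, and the sum over $i,j$ is then $N^{k+l-n}h(P-Q)$.

Thus the coefficients of $R$ are given by the stated sum, taken over all diagrams. Apart from the labeling factor $1/(k!\,l!)$, the summand is multiplicative over connected components. The exponential formula finishes the proof.
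\end{proof}

\begin{lemma}
We have $\lambda_1=0$, $\lambda_2=\frac14$, $\lambda_3=\frac4{9N}$ and:
$$\lambda_4=\frac14+\frac{\delta(H)}{32}-\frac{29}{16N}+\frac{121}{64N^2}$$
For $k\geq2$ we have $\lambda_{2k+1}=O_k(N^{-1})$ and:
$$\lambda_{2k}=\frac1{2k}+\frac{\Tr((BB^*)^k)}{k4^k}+O_k(N^{-1/2})$$
\end{lemma}

\begin{proof}
The $1\times1$ diagram contributes $\kappa_n^2N^{2-n}/n!^2$, and for $n=2,3$ it is the only one. At $n=4$ the $1\times2$ and $2\times1$ diagrams contribute $-\frac{33}{32N}$ each. In a $2\times2$ diagram each of $P,Q$ is the all-one matrix $J$, or twice a permutation matrix. The pair $(J,J)$ contributes $\frac14$. The four pairs containing $J$ once have $h=N^{-4}\Tr((HH^*)^2)=1/N$, and contribute $\frac1{4N}$ in total. The two remaining connected pairs have $h=\delta(H)$, and contribute $\delta(H)/32$ in total. This gives $\lambda_4$.

In general we have $|h|\leq1$, and $k+l\leq n$ with equality only when all line sums are $2$. This settles the odd case, and reduces the even case to the $k\times k$ diagrams with all line sums $2$.

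Suppose that $P-Q$ has an entry $\pm1$, at position $(s,t)$. With all indices other than $i_s,j_t$ fixed, the sum defining $h$ is a bilinear form of $H$ or $\overline H$ in two vectors of $\mathbb T^N$. It is thus bounded by $N^{3/2}$, and so $|h|\leq N^{-1/2}$.

Otherwise $P\equiv Q$ modulo $2$. On each line, either $P,Q$ have two entries $1$ at the same places, or each has a single entry $2$. By connectedness all lines are of the same kind. In the first case $P=Q$ describes a cycle of length $2k$. There are $k!(k-1)!/2$ of these, each with $h=1$ and $P!\,Q!=1$. In the second case $P/2,Q/2$ are permutation matrices differing by a $k$-cycle. There are $k!(k-1)!$ such pairs, each with $h=\Tr((BB^*)^k)$ and $P!\,Q!=4^k$. Summing gives the result.
\end{proof}

\section{Random determinants}

Taking absolute values in Proposition 1.3 bounds $\lambda_n$ only by a quantity of factorial growth. In this section we obtain an exponential bound, by working directly with the determinant.

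We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and we set $|\nabla f|^2=\sum_v|\partial f/\partial g_v|^2$.

\begin{lemma}
Let $f$ be holomorphic near the polydisk $\{|g_v|\leq4\}$, and let $Y$ be real and $1$-Lipschitz on it, for the Euclidean distance.
\begin{enumerate}
\item $\|f-\E f\|_q\leq C\|\,|\nabla f|\,\|_q$, for $q=2,4$.
\item $\E|e^{f-\E f}|\leq\E e^{C|\nabla f|^2}$.
\item $\E e^{c(Y-\E Y)^2}\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\theta$ is smooth and bounded below. By composing distribution functions, we can therefore write $g$ as a smooth $C$-Lipschitz function of a standard real Gaussian variable.

The Maurey-Pisier inequality \cite[Chapter 2]{pis} states that for $F:\mathbb R^n\to\mathbb R$ smooth and Lipschitz, $\Psi$ convex, and $\gamma,\gamma'$ independent standard Gaussian vectors:
$$\E\Psi(F(\gamma)-\E F)\leq\E\Psi\left(\frac\pi2\langle\nabla F(\gamma),\gamma'\rangle\right)$$
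Apply this to the real and imaginary parts of $f$, with $\Psi(x)=|x|^q$ or $\Psi(x)=e^x$, and integrate over $\gamma'$. This gives (1) and (2). Assertion (3) is the Gaussian concentration inequality for Lipschitz functions, from the same source.
\end{proof}

For $|\rho|\leq1/16$, consider the resolvent $T=(V-\rho D)^{-1}$. It satisfies:
$$\|T\|\leq2,\qquad T=V+\rho TDV,\qquad\frac{\partial T_{ij}}{\partial g_v}=\rho T_{iv}T_{vj}$$

\begin{lemma}
Let $d=\max_v\|T_{vv}\|_2$. For $|\rho|\leq c$ we have:
\begin{enumerate}
\item $|\E(g_vT_{iv})|\leq C|\rho|d\,\|T_{iv}\|_2$, for all $i,v$.
\item $d\leq CN^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $T'$ be the resolvent with $g_v$ replaced by $0$. The resolvent identity gives $T_{iv}=T'_{iv}(1+\rho g_vT_{vv})$, and in particular $|T'_{iv}|\leq2|T_{iv}|$. Since $g_v$ is centered and independent of $T'$, we have $\E(g_vT_{iv})=\rho\E(g_v^2T'_{iv}T_{vv})$. We conclude by Cauchy-Schwarz.

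(2) From $T=V+\rho TDV$, the unitarity of $V$, and (1), we get:
\begin{equation}\label{mean}
\sum_j|\E T_{ij}-V_{ij}|^2=|\rho|^2\sum_v|\E(g_vT_{iv})|^2\leq C|\rho|^4d^2
\end{equation}

Let $\Lambda^4$ be the largest of the numbers $\E\sum_j|T_{ij}|^4$ and $\E\sum_j|T_{ji}|^4$, so that $\Lambda\leq2$. Since $V_{ii}=0$, we deduce from \eqref{mean} and Lemma 2.1 (1) that:
$$\|T_{ii}\|_2\leq C|\rho|^2d+C|\rho|\Big(\E\sum_v|T_{iv}T_{vi}|^2\Big)^{1/2}\leq C|\rho|^2d+C|\rho|\Lambda^2$$
For $\rho$ small this gives $d\leq C\Lambda^2$, and hence also $d\leq C\Lambda$.

In order to estimate $\Lambda$, observe that the row and column sums of the matrix $(|T_{vj}|^2)$ are at most $4$. Thus, by Cauchy-Schwarz:
$$\sum_j\Big(\sum_v|T_{iv}|^2|T_{vj}|^2\Big)^2\leq4\sum_{j,v}|T_{iv}|^4|T_{vj}|^2\leq16\sum_v|T_{iv}|^4$$
By Lemma 2.1 (1), it follows that $\E\sum_j|T_{ij}-\E T_{ij}|^4\leq C|\rho|^4\Lambda^4$. The entries of $H$ having modulus $1$, we also have $\sum_j|V_{ij}|^4=1/N$. Now write $T=V+(\E T-V)+(T-\E T)$, and use \eqref{mean} for the middle term:
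$$\Big(\E\sum_j|T_{ij}|^4\Big)^{1/4}\leq N^{-1/4}+C|\rho|^2d+C|\rho|\Lambda$$

The transpose of $T$ is the resolvent associated to $\overline H$, so the same bound holds for the columns. Thus $\Lambda\leq N^{-1/4}+C|\rho|\Lambda$. For $\rho$ small we obtain $\Lambda\leq2N^{-1/4}$, and so $d\leq C\Lambda^2\leq CN^{-1/2}$.
\end{proof}

From now on $H'$ denotes a second complex Hadamard matrix of order $N$, and we abbreviate $\delta=\delta(H)$, $\delta'=\delta(H')$.

\begin{theorem}
We have $|\lambda_n|\leq C^n$, for all $n,N,H$. Moreover, there is an absolute constant $r_0>0$ such that, on the disk $|r|\leq r_0$:
\begin{enumerate}
\item $|R_H(r)-1|\leq1/2$.
\item $\sqrt{1-r^2}\,R_H(r)=\Delta_H(r)+o(1)$ as $N\to\infty$, uniformly in $H,r$.
\item $|R_H(r)-R_{H'}(r)|\leq C\left(|\delta-\delta'||r|^4+|r|^5/N+|r|^6\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi=-\Tr\log(1-\rho DV)$, defined by its power series, so that $R=\E e^\Phi$. Since $T=V(1-\rho DV)^{-1}$, we have:
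$$\frac{\partial\Phi}{\partial\rho}=\sum_vg_vT_{vv},\qquad\frac{\partial\Phi}{\partial g_v}=\rho T_{vv}$$
Lemma 2.2 gives $|\partial_\rho\E\Phi|\leq CNd^2\leq C$ for $|\rho|\leq c$. As $\Phi$ vanishes at $\rho=0$, we get $|\E\Phi|\leq C$ there.

Next, $|\nabla\Phi|=|\rho|Y$, where $Y=(\sum_v|T_{vv}|^2)^{1/2}$. By Lemma 2.2 we have $\E Y\leq C$. By the resolvent identity, the map $D\mapsto T$ is $4|\rho|$-Lipschitz for the Hilbert-Schmidt norm, so $Y$ is $1$-Lipschitz. Lemma 2.1 (2,3) now shows that, for $|\rho|$ below an absolute constant:
$$|R(\rho^2)|\leq e^{|\E\Phi|}\,\E e^{C|\rho|^2Y^2}\leq C$$

Since $R(0)=1$, the Schwarz lemma gives (1) on a smaller disk. Cauchy's estimates for $\log R$ then give $|\lambda_n|\leq C^n$. We decrease $r_0$ so that $Cr_0\leq1/2$.

By Lemma 1.4, each coefficient of $\log R_H-\log(\Delta_H/\sqrt{1-r^2})$ tends to $0$, uniformly in $H$. Thus (2) follows by dominated convergence. The same lemma gives
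\begin{equation}\label{difference}
\log R_H(r)-\log R_{H'}(r)=\frac{\delta-\delta'}{32}\,r^4+O\left(|r|^5/N+|r|^6\right)
\end{equation}
and together with (1), this implies (3).
\end{proof}

\section{Complex matrices}

We start with the moments of fixed order, for which section 1 is enough.

\begin{theorem}
The formula in Theorem A holds, with:
\begin{align*}
K_1&=\tbinom p2\\
K_2&=\tfrac12\tbinom p2+4\tbinom p3+3\tbinom p4\\
K_3&=6\tbinom p3+33\tbinom p4+40\tbinom p5+15\tbinom p6\\
K_4&=\tfrac83\tbinom p3+\tfrac{363}4\tbinom p4+416\tbinom p5+\tfrac{1265}2\tbinom p6+420\tbinom p7+105\tbinom p8\\
K_5&=\tfrac{215}2\tbinom p4+\tfrac{5210}3\tbinom p5+\tfrac{28425}4\tbinom p6+12306\tbinom p7\\
&\quad+10990\tbinom p8+5040\tbinom p9+945\tbinom p{10}\\
K_5'&=30\tbinom p5+\tfrac{45}4\tbinom p6
\end{align*}
\end{theorem}

\begin{proof}
We put $y=t/N$ in $\log Z=N\phi+\sum_n\lambda_nr^n$. We have
$$\phi=y-\tfrac12y^2+\tfrac23y^3-\tfrac54y^4+\tfrac{14}5y^5-7y^6+\ldots$$
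along with $r^2=y^2-4y^3+14y^4-48y^5+\ldots$, $r^3=y^3-6y^4+\ldots$ and $r^4=y^4-8y^5+\ldots$ By Lemma 1.4 we obtain, coefficientwise in $t$,
$$\log Z(t/N)=t+\sum_{j=1}^5e_jN^{-j}+O(N^{-6})$$
with the polynomials $e_j$ being as follows:
\begin{gather*}
e_1=-\tfrac12t^2,\qquad e_2=\tfrac14t^2+\tfrac23t^3,\qquad e_3=-t^3-\tfrac54t^4\\
e_4=\tfrac49t^3+\left(\tfrac{15}4+\tfrac\delta{32}\right)t^4+\tfrac{14}5t^5,\qquad e_5=-\tfrac{215}{48}t^4-\left(14+\tfrac\delta4\right)t^5-7t^6
\end{gather*}

Hence $Z(t/N)=e^t\sum_{j=0}^5E_jN^{-j}+O(N^{-6})$, where $E_0=1$ and $jE_j=\sum_{i=1}^jie_iE_{j-i}$. Now $m_p(H)$ is the coefficient of $t^p/p!$ in this series. Extracting it amounts to replacing each $t^n$ in $E_j$ by $n!\binom pn$, which gives the listed values.
\end{proof}

The polynomials $K_1,K_2,K_3$ agree with those of \cite[Theorem 3.6]{ba2}. In order to let $p$ grow, we use the following notation, where $[y^p]$ extracts a coefficient:
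$$s_p=\frac{N^p}{N(N+1)\cdots(N+p-1)},\qquad L_p(\Psi)=\frac{p!}{N^p}[y^p]\left(e^{N\phi(y)}\Psi(r)\right)$$
The functional $L_p$ does not depend on $H$, and $m_p(H)=L_p(R_H)$.

\begin{lemma}
Let $1\leq p\leq cN$, and set $\tau=p/N$ and $r_p=p/(N+p)$. Let $\Psi$ be holomorphic near the disk $|r|\leq r_0$.
\begin{enumerate}
\item $|L_p(\Psi)|\leq Cs_p\sup_{|r|\leq2\tau}|\Psi(r)|$.
\item If $|\Psi|\leq2$ on the disk, then $L_p(\Psi)=s_p\big(\sqrt{1-r_p^2}\,\Psi(r_p)+O(p^{-1/2})\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cauchy's formula, written on the circle $w=\tau e^{i\theta}$, gives
$$L_p(\Psi)=\frac{p!}{2\pi p^p}\int_{-\pi}^\pi e^{\Theta(\theta)}(1+r)\Psi(r)\,d\theta$$
with the phase being:
\begin{align*}
\Theta(\theta)&=2Nw-(N+p)\log(1+w)-ip\theta\\
&=(N-p)w+(N+p)\sum_{k\geq2}\frac{(-w)^k}k-ip\theta
\end{align*}

At $\theta=0$ we have $r=r_p$, $\Theta'=0$ and $\Theta''=-p(1+r_p)$. Also, $|\Theta'''|\leq Cp$ everywhere. Using $1-\cos k\theta\leq k^2(1-\cos\theta)$ we get, for $\tau$ small:
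$$\re\Theta(\theta)-\Theta(0)\leq-(1-\cos\theta)\Big((N-p)\tau-(N+p)\sum_{k\geq2}k\tau^k\Big)\leq-cp\theta^2$$

So the integral is bounded by $Ce^{\Theta(0)}p^{-1/2}\sup_{|r|\leq2\tau}|\Psi|$. In case (2) the amplitude has bounded derivative, and Laplace's method evaluates the integral as:
$$e^{\Theta(0)}\sqrt{2\pi/p}\,\Big(\sqrt{1+r_p}\,\Psi(r_p)+O(p^{-1/2})\Big)$$
Finally, Stirling's formula gives $p!/p^p=e^{-p}\sqrt{2\pi p}\,(1+O(1/p))$, as well as:
$$e^{\Theta(0)-p}=e^p(1+\tau)^{-N-p}=s_p\sqrt{1-r_p}\,(1+O(1/N))$$
Both assertions follow.
\end{proof}

We obtain the moment part of Theorem B, together with an expansion to all orders. We write $R_H=\sum_nR_nr^n$, the coefficients being computed by Proposition 1.3.

\begin{theorem}
For an absolute $c_0>0$ and $N\to\infty$ we have, uniformly in $H,H'$ and in $1\leq p\leq c_0N$, with $\tau=p/N$:
\begin{enumerate}
\item $m_p(H)=s_p(\Delta_H(r_p)+o(1))$.
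\item $m_p(H)/m_p(H')=1+O(|\delta-\delta'|\tau^4+\tau^6)$.
\item $m_p(H)=\sum_{n<k}R_nL_p(r^n)+O(s_p(C\tau)^k)$, for every $k\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix $p_0$. For $p\geq p_0$, Lemma 3.2 (2) and Theorem 2.3 give the formula with error $O(p_0^{-1/2})+o(1)$. For $p<p_0$ the numbers $s_p$ and $\Delta_H(r_p)$ tend to $1$ uniformly, and so does $m_p(H)$, by Theorem 3.1. Since $p_0$ is arbitrary, this proves (1).

(2) Apply Lemma 3.2 (1) to $R_H-R_{H'}$, using Theorem 2.3 (3) and $1/N\leq\tau$. Then divide by $m_p(H')$, which is at least $s_p/2$ for large $N$, by (1).

(3) Apply Lemma 3.2 (1) to $\sum_{n\geq k}R_nr^n$. Here $|R_n|\leq r_0^{-n}$, by Theorem 2.3 (1).
\end{proof}

For the density we need a rough bound at high frequencies. Identify $\mathbb C$ with $\mathbb R^2$, and extend the dot product bilinearly to $\mathbb C^2$. By rotation invariance and analytic continuation:
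$$\E\exp\big(2\zeta\cdot\Omega/\sqrt N\big)=Z(\zeta\cdot\zeta),\qquad\zeta\in\mathbb C^2$$

\begin{lemma}
For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, for $N\geq N_\varepsilon$, any $H$ and any $\eta\in\mathbb R^2$, we have, with $\zeta=\eta+iu$:
$$\int_{u\in\mathbb R^2,\,|u|\geq\varepsilon}|Z(\zeta\cdot\zeta)|\,du\leq e^{CN|\eta|-c_\varepsilon N}$$
\end{lemma}

\begin{proof}
Let $\chi(\zeta)=\int_{\mathbb T}e^{2\zeta\cdot b}db$. We claim that:
$$|\chi(\eta+iu)|\leq e^{C|\eta|}(1+c|u|^2)^{-1/4}$$
For $\eta=0$ we have $\chi(iu)=J_0(2|u|)$. This is $1-|u|^2+O(|u|^4)$ near $0$, has modulus less than $1$ for $u\neq0$, and is $O(|u|^{-1/2})$ at infinity, so the claim holds. In general, van der Corput's lemma \cite[Chapter VIII, \S1.2]{ste} bounds $\int_{\mathbb T}e^{2iu\cdot b}\psi(b)db$ by $C(1+|u|)^{-1/2}\|\psi\|_{C^1}$. We take $\psi=e^{2\eta\cdot b}-1$, whose $C^1$ norm is at most $C|\eta|e^{2|\eta|}$, and the claim follows.

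Let $S=U^ta$, so that $\sum_j|S_j|^2=N$ and $\sum_j|S_j|\leq N$. Integrating first over $b$ gives $Z(\zeta\cdot\zeta)=\E\prod_j\chi(|S_j|\zeta)$, whence:
$$|Z(\zeta\cdot\zeta)|\leq e^{CN|\eta|}\,\E\prod_j(1+c|u|^2|S_j|^2)^{-1/4}$$

We now use the usual net argument for compressible vectors, as in \cite{rve}. Let $0<t\leq1$, and suppose that at most $N/8$ of the $|S_j|$ exceed $t$. Then $S$ is within $t\sqrt N$ of the ball of radius $\sqrt N$ in a coordinate subspace of real dimension at most $N/4$. There are at most $2^N$ such balls, and each has a $t\sqrt N$-net with at most $(3/t)^{N/4}$ points. On the other hand, for any fixed $v\in\mathbb C^N$:
$$\mathbb P\big(|a-v|\leq2t\sqrt N\big)\leq e^{4N}\prod_i\E e^{-|a_i-v_i|^2/t^2}\leq(Ct)^N$$
Since $U^t$ is unitary, our event has probability at most $(Ct)^{3N/4}$. Therefore:
$$|Z(\zeta\cdot\zeta)|\leq e^{CN|\eta|}\left((1+ct^2|u|^2)^{-N/32}+(Ct)^{3N/4}\right)$$

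Choose $t=t_0(1+|u|)^{-1/2}$, with $t_0\leq1$ and $Ct_0\leq1/2$. Each of the two terms is then the $N$-th power of a fixed function of $u$, which decays polynomially and has supremum less than $1$ on $|u|\geq\varepsilon$. This gives the result.
\end{proof}

We can now finish the proof of Theorem B.

\begin{theorem}
For $N$ larger than an absolute constant, $\mu_H$ has a continuous density $f_H$. For an absolute $c_0>0$ and $N\to\infty$ we have, uniformly in $H,H'$ and in $|z|^2\leq c_0N$, with $\tau=(1+|z|^2)/N$:
\begin{enumerate}
\item $f_H(z)=\frac1\pi(1-|z|^2/N)^{N-2}\left(\Delta_H(|z|^2/N)+o(1)\right)$.
\item $f_H(z)/f_{H'}(z)=1+O(|\delta-\delta'|\tau^4+\tau^6)$.
\item $c|\delta-\delta'|N^{-4}-CN^{-6}\leq\|\mu_H-\mu_{H'}\|\leq C|\delta-\delta'|N^{-4}+CN^{-6}$.
\end{enumerate}
In particular, the distance between $\mu_{W_N}$ and $\mu_{F_N}$ is of exact order $N^{-4}$.
\end{theorem}

\begin{proof}
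By Lemma 3.4 the characteristic function of $\mu_H$ is integrable, so $f_H$ exists and is continuous. By rotation invariance we may assume $z=t\sqrt N$, with $t\geq0$. Take $\eta=(t/(1-t^2),0)$ and $\zeta=\eta+iu$. Fourier inversion, applied to the exponentially tilted measure, gives:
$$f_H(z)=\frac N{\pi^2}\int_{\mathbb R^2}Z(\zeta\cdot\zeta)e^{-2Nt\zeta_1}du$$

For $t,u$ small the integrand is $e^{N\Theta(u)}R_H(r)$, where $r$ corresponds to $y=\zeta\cdot\zeta$, and $\Theta(u)=\phi(\zeta\cdot\zeta)-2t\zeta_1$. At $u=0$ we have $r=t^2$, and from $\phi'=1-r$ we obtain:
$$\Theta(0)=\log(1-t^2),\quad\nabla\Theta(0)=0,\quad\nabla^2\Theta(0)=-2\,{\rm diag}\left(\frac{(1-t^2)^2}{1+t^2},1-t^2\right)$$
The third derivatives of $\Theta$ are bounded. We can thus fix an absolute $\varepsilon>0$ such that, for $t,|u|\leq\varepsilon$:
$$\re\Theta(u)\leq\Theta(0)-|u|^2/2,\qquad|r|\leq C(t^2+|u|^2)\leq r_0/2$$
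Having fixed $\varepsilon$, we use Lemma 3.4. If $c_0$ is small enough and $t^2\leq c_0$, the region $|u|\geq\varepsilon$ contributes $O(e^{-cN}(1-t^2)^N)$.

(1) On $|u|\leq\varepsilon$ the amplitude and its gradient are bounded, by Theorem 2.3 (1). Laplace's method gives
$$f_H(z)=\frac1\pi(1-t^2)^{N-2}\left(\sqrt{1-t^4}\,R_H(t^2)+O(N^{-1/2})\right)$$
and we conclude by Theorem 2.3 (2).

(2) We subtract the formulae for $H,H'$ and use Theorem 2.3 (3). For $k\leq6$ we have $N\int e^{-N|u|^2/2}(t^2+|u|^2)^kdu=O(\tau^k)$. Since $1/N\leq\tau$, this gives:
$$|f_H(z)-f_{H'}(z)|\leq C(1-t^2)^N\left(|\delta-\delta'|\tau^4+\tau^6\right)$$
It remains to divide by $f_{H'}(z)$, using (1).

(3) For the upper bound we integrate the last inequality over $|z|^2\leq c_0N$, using $(1-t^2)^N\leq e^{-|z|^2}$. Outside this disk both measures have mass $O(N^{-6})$, by Markov's inequality and $m_6=O(1)$.

For the lower bound we test against $J_0(2|z|)$, which is bounded by $1$. Its integral is $Z(-1/N)$, which tends to $e^{-1}$ uniformly. At $y=-1/N$ we have $r\sim-1/N$, and the bound follows from \eqref{difference}.

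The last assertion follows from $\delta(W_N)=1$ and $\delta(F_N)=2/N$, for $N=2^n$.
\end{proof}

\section{Fourier matrices}

Let now $H=F_G$, with $|G|=N\geq2$, and set $G[d]=\{x\in G\,|\,dx=0\}$. Here all the averages $h(A)$ can be computed.

\begin{proposition}
If the nonzero invariant factors of the integer matrix $A$ are $d_1,\ldots,d_m$, then:
$$h(A)=N^{-m}\,|G[d_1]|\cdots|G[d_m]|$$
In particular, $\delta(F_G)=|G[2]|/N$.
\end{proposition}

\begin{proof}
Averaging over the row indices, which are characters of $G$, shows that $h(A)$ is the probability that $Ax=0$, for $x\in G^l$ uniform. This probability is unchanged when $A$ is put in Smith normal form, which gives the formula. For the last assertion, take $A=\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$.
\end{proof}

Call an integer matrix {\em balanced} if its row and column sums vanish, and let $|A|=\frac12\sum|A_{st}|$ be its {\em size}. For a diagram of degree $n$ the matrix $P-Q$ is balanced, of size at most $n$, with equality exactly when $P,Q$ have disjoint supports.

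For a prime $\ell$, call $A$ {\em $\ell$-singular} if its rank over $\mathbb F_\ell$ is smaller than its rank over $\mathbb Q$. Equivalently, $\ell$ divides a nonzero invariant factor. Let $n(\ell)$ be the least size of a balanced $\ell$-singular matrix.

\begin{lemma}
The invariant factors of a balanced matrix $A$ are at most $3^{|A|/3}$. The number $n(\ell)$ is finite and at least $3\log_3\ell$, and $n(\ell)\sim3\log_3\ell$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
The $s$-th row of $A$ is a sum of $\alpha_s$ vectors of the form $e_j-e_{j'}$, where $\sum\alpha_s=|A|$. A matrix whose rows are of the form $e_j-e_{j'}$ is the incidence matrix of a directed graph, so its minors are $0,\pm1$. By multilinearity, and since $\alpha\leq3^{\alpha/3}$ for integers $\alpha\geq0$, the minors of $A$ are bounded by $3^{|A|/3}$. Each nonzero invariant factor divides a nonzero minor. This gives the first assertion, and the lower bound for $n(\ell)$.

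For the upper bound we adapt Brauer's construction of short addition chains \cite{bra}. Let $L=\lfloor\log_3\ell\rfloor+1$, $q=\lfloor\frac12\log_3L\rfloor+1$ and $W=3^q$. By expanding $\ell$ in base $W$ we can write
$$\ell=\sum_{j=0}^{L-1}\epsilon_j(-3)^{L-1-j}$$
with integers $|\epsilon_j|<W$, at most $L/q+1$ of which are nonzero. Consider the following homogeneous system, in unknowns $t_0,\ldots,t_W,x_0,\ldots,x_{L+1}$:
\begin{gather*}
t_{s+1}-t_s=t_1-t_0\quad(1\leq s<W),\qquad x_0=t_0,\qquad x_1=t_0\\
x_{j+2}+2x_{j+1}-3x_j={\rm sgn}(\epsilon_j)(t_{|\epsilon_j|}-t_0)\quad(0\leq j<L),\qquad x_{L+1}=x_L
\end{gather*}

Over any field, the equations other than the last one leave $t_0$ and $u=t_1-t_0$ free, and determine the other unknowns. They give $x_{j+2}-x_{j+1}=-3(x_{j+1}-x_j)+\epsilon_ju$, so the last equation reads $\ell u=0$. Thus the matrix of the system is $\ell$-singular.

Its row sums vanish. Appending minus the sum of its rows makes it balanced, and changes no rank. The sum of the expressions $x_{j+2}+2x_{j+1}-3x_j$ telescopes to $x_{L+1}+3x_L-x_1-3x_0$. So the final size is $3L+O(W+L/q+1)=(3+o(1))L$.
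\end{proof}

The terms in Proposition 1.3 have both signs. The next lemma will exclude cancellation in the first degree where torsion occurs.

\begin{lemma}
Let $A$ be balanced and $\ell$-singular, of size $n(\ell)$, with no zero row or column.
\begin{enumerate}
\item The bipartite graph of the nonzero entries of $A$ is connected.
\item On each row and column, the positive entries sum to at least $2$.
\item $A$ is square.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Otherwise $A$ is a direct sum of smaller balanced matrices, one of which is $\ell$-singular.

(2) If some row is $e_j-e_{j'}$, delete it, and replace the columns $j,j'$ by their sum. The result is balanced and of smaller size, and over every field the rank drops by exactly $1$. This contradicts minimality. The same argument applies to the columns.

(3) Suppose that $v^tA=0$, for a nonconstant rational vector $v$. There must be indices with $A_{ij}>0>A_{i'j}$ and $v_i\neq v_{i'}$. Otherwise $v$ would be constant on the support of each column, hence constant by (1).

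Replace the rows $i,i'$ by their sum. This gives a balanced matrix of smaller size, whose row space is $\{x^tA\,|\,x_i=x_{i'}\}$. Over $\mathbb Q$ this is the whole row space of $A$, because we can add to $x$ any multiple of $v$. Over $\mathbb F_\ell$ the rank cannot increase. So the new matrix is $\ell$-singular, a contradiction.

Thus the rational kernel of $A^t$ consists of the constant vectors, and by symmetry so does that of $A$. Both kernels having dimension $1$, the matrix is square.
\end{proof}

We can now prove Theorem C, in a more precise form. Let $n(G)$ be the minimum of $n(\ell)$ over the primes $\ell$ dividing $N$.

\begin{theorem}
For each $p$, the moment $\int|\Omega|^{2p}$ of $F_G$ is a polynomial in $N$ and in the numbers $|G[d]|$ with $2\leq d\leq3^{p/3}$, having rational coefficients independent of $G$. Let $\mathcal P_p(N)$ be obtained from it by replacing each $|G[d]|$ by $1$.
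\begin{enumerate}
\item For $G=\mathbb Z_q^n$ with $q$ a fixed prime, and so for the Walsh matrices, the moment is a polynomial in $N$. For $G=\mathbb Z_N$ it is a quasi-polynomial in $N$.
\item The moment equals $\mathcal P_p(N)$ for $p<n(G)$, and is strictly larger for $p=n(G)$. If $\ell$ is the least prime factor of $N$, then $3\log_3\ell\leq n(G)\leq n(\ell)$.
\item If all prime factors of $N$ exceed $3^{k/3}$, with $k\in\mathbb N$, then for every $p$:
$$m_p(F_G)=\frac{\mathcal P_p(N)}{p!N^{2p}}+O_p(N^{-k-1})$$
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\int|\Omega|^{2p}=p!^2[y^p]Z(Ny)$. By Proposition 1.2 this equals $p!^2N^p\lambda_p$, plus a fixed rational polynomial in $N$ and in the numbers $N^n\lambda_n$ with $n<p$. By Proposition 1.3, Proposition 4.1 and Lemma 4.2, each $N^n\lambda_n$ is a polynomial of the required type. This constructs the polynomial in the statement. We denote by $\lambda_n^*$ the result of replacing each $|G[d]|$ by $1$ in $\lambda_n$.

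(1) For $G=\mathbb Z_q^n$ the number $|G[d]|$ is $N$ if $q$ divides $d$, and $1$ otherwise. For $G=\mathbb Z_N$ it is $\gcd(d,N)$, which is periodic in $N$.

(2) A diagram of degree $n$ contributes to $\lambda_n-\lambda_n^*$ exactly when $A=P-Q$ is $\ell$-singular for some prime $\ell$ dividing $N$. In this case $n\geq|A|\geq n(\ell)\geq n(G)$. Thus $\lambda_n=\lambda_n^*$ for $n<n(G)$.

At $n=n(G)$ all these inequalities are equalities. So $P,Q$ are the positive and negative parts of $A$, and Lemma 4.3 shows that $k=l$. The sign of $\kappa_\alpha\kappa_\beta$ is then $(-1)^{2n-k-l}=1$, and every contribution is positive. There is at least one contribution: by Lemma 4.3 (1,2), a minimal matrix with its zero lines removed gives a connected diagram. Hence $\lambda_n>\lambda_n^*$, which proves the claim about the moments. The bounds on $n(G)$ come from Lemma 4.2.

(3) Here $n(G)>k$, so $\lambda_n=\lambda_n^*$ for $n\leq k$. In general $\lambda_n,\lambda_n^*=O_n(1)$, by Proposition 1.3. So replacing $\lambda_n$ by $\lambda_n^*$ changes the coefficients of $\log Z(t/N)$ up to $t^p$ by $O_p(N^{-k-1})$. These coefficients are bounded, and exponentiating gives the result.
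\end{proof}

Quasi-polynomiality results in a related setting, for the autocorrelations of random binary sequences, were obtained by Katz and Ramirez \cite{kra}.

\section{Concluding remarks}

The paper \cite{ba2} ends by asking for the glow of the Walsh matrices. Theorem 3.5 answers this asymptotically, in the range $r=|z|^2/N\leq c_0$. For $W_N$ the matrix $B$ has rank one, while for $F_N$ we have $\Tr((BB^*)^k)\leq2/N$ for all $k\geq2$. Therefore:
$$f_{W_N}(z)\sim\frac{(1-r)^{N-2}}\pi\cdot\frac{e^{-r^2/2}}{1-r^2/4},\qquad f_{F_N}(z)\sim\frac{(1-r)^{N-2}}\pi\cdot e^{-r^2/4}$$

These are the two candidates proposed in \cite{ba2} for a universal measure. They have the same large deviation rate in this range, but different prefactors. Among the Fourier matrices, the universal moments to all orders are those given by the polynomials $\mathcal P_p$, in the sense of Theorem 4.4 (3). Two questions are left open:
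\begin{enumerate}
\item The constant $c_0$ produced by our proof is small, and we have not tried to optimize it. What is the largest range on which Theorem B holds? Our method gives no information near the bound $|\Omega|=N^{3/2}$.

\item Propositions 1.2, 1.3 and 4.1 compute each Walsh moment polynomial by a finite sum. Is there a closed formula for these polynomials?
\end{enumerate}

\end{document}
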